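\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Semi}{\mathbb{S}}
\newcommand{\Trop}{\mathbb{T}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\aut}{\mathcal{A}}
\newcommand{\baut}{\mathcal{B}}
\newcommand{\row}{\mathsf{row}^\sharp}
\newcommand{\size}{\mathsf{size}}
\newcommand{\maj}{\mathsf{maj}}
\newcommand{\cand}{\mathsf{cand}}
\newcommand{\LStar}{\ensuremath{\mathtt{L}^{\!\star}}}

\title{Learning Weighted Automata \\ from a Progress Measure Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We ask how many queries are needed to learn a weighted automaton when every hypothesis must have its weights in the given semiring. Weighted \LStar\ is known to terminate given a progress measure and an ascending chain condition. We show that with the progress measure alone, a different algorithm learns any automaton described by $s$ bits with $s+O(\log s)$ queries, whatever the counterexamples. This covers the natural numbers, where \LStar\ diverges. Over the tropical semiring, in contrast, every learner needs exponentially many queries, however large its hypotheses may be.
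\end{abstract}

\section{Introduction}

In the model of active learning introduced by Angluin~\cite{angluin87}, a learner identifies an automaton by putting membership and equivalence queries to a teacher. Her \LStar\ algorithm has been adapted to weighted finite automata (WFAs) over fields~\cite{bv96,beimel00}, and van Heerdt, Kupke, Rot and Silva~\cite{hkrs} formulated it for an arbitrary semiring. They prove termination from two assumptions: a \emph{progress measure}, which limits how often new columns of the observation table can separate combinations of rows, and an \emph{ascending chain condition}, which limits how often new rows are needed. Both hold over principal ideal domains. Over the natural numbers, their algorithm runs forever on the language $a^j\mapsto 2^j-1$.

Later work has made the positive cases efficient, for the integers~\cite{bcsw} and for number rings~\cite{agps}, and has mapped the limits of hypotheses built from tables~\cite{dj}. There is also a learner based on constraint solving that does without tables~\cite{fbs}. For the natural numbers, however, we know of no learner whose hypotheses have natural weights and whose number of queries is polynomial in the size of the target.

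The two assumptions of~\cite{hkrs} differ in one respect: progress measures pass to subsemirings. So $\N$ inherits them from $\Q$, and only the chain condition fails. This suggests the question of the present paper: \emph{what does a progress measure give on its own?} Our answer concerns the number of queries; we do not bound their size or the time spent finding them. The contributions are as follows.

\begin{enumerate}
\item If every language accepted by a WFA over a countable semiring has a progress measure, then a WFA described by $s$ bits can be learned with at most $s+2\log_2(s+2)+3$ queries. The bound does not depend on the counterexamples. The learner is computable for $\N$, for $\Q_{\ge0}$ and for probabilistic automata (Section~\ref{sec:algo}).
\item The assumption cannot be dropped. Over the tropical semiring there are $2^k$ WFAs, with $O(k)$ states and letters and with bounded weights, for which no learner does better than trying them one by one (Section~\ref{sec:tropical}).
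\item Over a countable subsemiring of a field, a target with $n$ states can be learned with $n+1$ equivalence queries and polynomially many membership queries, using only hypotheses of Hankel rank at most $n$ (Section~\ref{sec:fields}).
\end{enumerate}

Section~\ref{sec:overview} first presents the ideas on small examples.

\section{Overview of the Approach}\label{sec:overview}

Our learner follows the classical halving strategy~\cite{littlestone,angluin88}. Suppose the target is one of finitely many candidates. Call a word \emph{split} if no value is assigned to it by more than half of them. A membership query on a split word eliminates at least half of the candidates. If no word is split, then the majority vote defines a weighted language, and any counterexample to this language again eliminates at least half.

The difficulty is that the vote has to be submitted as a WFA. It is defined by comparing weights for equality, which WFAs cannot do. Nor is it enough to reproduce the vote on all words up to some length. The teacher may then return a longer word on which the candidates are unanimous, and nothing is learned.

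\subsection{Example: Voting over the Natural Numbers}

Take the three candidates $|w|_a$, $|w|_b$ and $|w|_c$, which count letters. The set of words on which the first two agree is not regular, so a finite automaton cannot follow the vote. It does not have to: the word $aab$ is split, with values $2$, $1$ and $0$.

Now let $f_i(a^j)$ be $2^j$ if $j\equiv i \pmod 3$ and $2^j-1$ otherwise, for $i=0,1,2$. No word is split, and the vote is $2^j-1$. This time a finite automaton can point to a candidate that is in the majority: $f_1$ when $3$ divides $j$, and $f_0$ otherwise. Running it alongside WFAs for $f_0$ and $f_1$ gives a WFA for the vote, with no subtraction.

We will prove that, given progress measures, one of these two situations always occurs. The reason is that the set of all words then has finitely many irreducible pieces, which a finite automaton can track. If no word is split, then on each piece a single coalition is in the majority throughout.

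\subsection{Voting over the Tropical Semiring}

Over $(\Z\cup\{-\infty\},\max,+)$ this argument breaks down. The language $\max(|w|_a,|w|_b)$ always agrees with $|w|_a$ or with $|w|_b$, but no finite automaton can say with which.

To defeat all learners we need more, namely an almost unanimous vote that no WFA accepts. In our construction a word lists some integers, grouped into segments, together with repeated halvings of their sum. Accepting the vote requires access to a positive multiple of the sum whose factor is at most the inverse length of every segment. Each candidate owns a segment, and reads a copy of the sum that has been halved once for each position outside it. This works unless that segment takes up most of the word, which happens to at most one candidate at a time. A pumping argument shows that no single WFA works for all words.

After fixing notation in Section~\ref{sec:prelims}, we prove the general upper bound (Theorem~\ref{thm:main}) in Section~\ref{sec:algo} and the tropical lower bound (Theorem~\ref{thm:tropical}) in Section~\ref{sec:tropical}. Section~\ref{sec:fields} combines voting with observation tables (Theorem~\ref{thm:fields}), and Section~\ref{sec:discussion} covers related work and open questions.

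\section{Preliminaries}\label{sec:prelims}

Let $\Semi$ be a semiring with $0\ne1$, not necessarily commutative, and let $A$ be a finite alphabet. A \emph{language} is a function $A^*\to\Semi$. We keep the word \emph{regular} for sets of words.

\begin{definition}[WFA]
A \emph{WFA} $\aut$ with $n$ states consists of a row vector $\iota\in\Semi^{1\times n}$, a monoid morphism $\mu\colon A^*\to\Semi^{n\times n}$ and a column vector $\eta\in\Semi^{n\times1}$. It accepts the language $\lang_\aut(w)=\iota\,\mu(w)\,\eta$. A language accepted by a WFA over $\Semi$ is \emph{rational} over $\Semi$.
\end{definition}

Rational languages are closed under \emph{regular case distinction}: if regular sets $R_1,\dots,R_m$ partition $A^*$ and $f_1,\dots,f_m$ are rational, then so is the language that equals $f_i$ on $R_i$. To see this, take the product of a WFA for $f_i$ with a DFA for $R_i$, and then the disjoint union over $i$.

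Write $V(S)$ for the set of finite formal $\Semi$-linear combinations of elements of $S$. Given a language $\lang$ and $\alpha\in V(A^*)$, let
\[
\row(\alpha)(v)=\sum_u\alpha(u)\,\lang(uv)\qquad(v\in A^*).
\]
A \emph{table} is a pair $(S,E)$ of finite sets of words.

\begin{definition}[Progress measure~\cite{hkrs}]
A \emph{progress measure} for $\lang$ is a bounded function $\size$ from tables to $\N$ such that $\size(S,E)<\size(S,E')$ whenever $E\subseteq E'$ and there are $\alpha,\beta\in V(S)$ for which $\row(\alpha)$ and $\row(\beta)$ agree on $E$ but not on $E'$.
\end{definition}

We call $\Semi$ \emph{progressive} if every rational language over $\Semi$, on any finite alphabet, has a progress measure.

A \emph{learner} interacts with a teacher who holds a rational language $\lang$. A membership query $\mathsf{MQ}(w)$ returns $\lang(w)$. An equivalence query $\mathsf{EQ}(\aut)$ takes a WFA \emph{over $\Semi$}. It returns \textbf{yes} if $\lang_\aut=\lang$, and otherwise a word of the teacher's choice on which the two differ. The learner stops when it receives \textbf{yes}. A learner may be any strategy, and we will say when ours are computable.

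\section{General Algorithm for Progressive Semirings}\label{sec:algo}

We begin by restating the existence of a progress measure as a property of sets of words. From this we derive that majority votes are rational, and then give the algorithm.

\begin{definition}[Ladder]
An \emph{equaliser} of $\lang$ is a set $\{v\mid\row(\alpha)(v)=\row(\beta)(v)\}$ with $\alpha,\beta\in V(A^*)$. A \emph{ladder} of length $m$ consists of equalisers $X_1,\dots,X_m$ and words $v_1,\dots,v_m$ such that each $X_i$ contains $v_1,\dots,v_{i-1}$ but not $v_i$.
\end{definition}

\begin{lemma}\label{lem:ladder}
A language has a progress measure if and only if its ladders have bounded length.
\end{lemma}
\begin{proof}
Given a ladder, let $S$ consist of the words occurring in the combinations that define its equalisers, and let $E_i=\{v_1,\dots,v_i\}$. A progress measure satisfies $\size(S,E_0)<\dots<\size(S,E_m)$, which bounds $m$.

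Conversely, let $\size(S,E)$ be the greatest length of a ladder with all its words in $E$. If $\row(\alpha)$ and $\row(\beta)$ agree on $E$ and differ at $v\in E'$, then their equaliser and $v$ extend any such ladder.
\qed
\end{proof}

\begin{proposition}\label{prop:progressive}
Finite semirings and right Artinian rings are progressive. Every subsemiring of a progressive semiring is progressive.
\end{proposition}
\begin{proof}
If $\lang$ is accepted by $(\iota,\mu,\eta)$, then each equaliser has the form $\{v\mid x\mu(v)\eta=y\mu(v)\eta\}$ for row vectors $x,y$. In a ladder, $\mu(v_i)\eta$ is therefore not a right linear combination of the $\mu(v_j)\eta$ with $j<i$. A ladder thus yields a strict chain of right subsemimodules of $\Semi^n$. Such chains have bounded length if $\Semi$ is finite, and also if $\Semi$ is a right Artinian ring, since $\Semi^n$ then has finite length. For the last claim, a ladder over a subsemiring is also a ladder over the whole semiring.
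\qed
\end{proof}

\begin{example}
Finite semirings, fields and principal ideal domains are treated in~\cite{hkrs}. Proposition~\ref{prop:progressive} adds all subsemirings of fields, such as $\N$, $\Q_{\ge0}$ and $\N[x_1,\dots,x_r]$. A commutative Noetherian ring embeds in an Artinian ring: write $0$ as an intersection of primary ideals, and localise each quotient at its nilradical. Hence every finitely generated commutative semiring with cancellative addition is progressive, as it embeds in its ring of differences.
\end{example}

The next result is where the progress measure is used. Its proof transfers to equalisers an idea that Bell and Smertnig~\cite{bs21} use over fields, namely that letters act on the irreducible components of the linear hull of a WFA.

\begin{theorem}[Regular selection]\label{thm:selection}
Let $f_1,\dots,f_m$ be rational languages over a progressive semiring. For $I\subseteq\{1,\dots,m\}$, let $Y_I$ be the set of words on which the $f_i$ with $i\in I$ all agree. If $A^*=\bigcup_{I\in\mathcal I}Y_I$ for some family $\mathcal I$, then $A^*$ has a partition into (possibly empty) regular sets $R_I\subseteq Y_I$, $I\in\mathcal I$.
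\end{theorem}
\begin{proof}
Take new letters $c_1,\dots,c_m$. Define $\lang(c_iw)=f_i(w)$ for $w\in A^*$, and let $\lang$ be $0$ on all other words. This language is rational, so its ladders have bounded length.

Call a set a \emph{flat} if it is the intersection of $A^*$ with finitely many equalisers of $\lang$. Each $Y_I$ is a flat, as $\row(c_i)$ equals $f_i$ on $A^*$. If $Y$ is a flat and $a\in A$, then $a^{-1}Y=\{v\mid av\in Y\}$ is a flat: append $a$ to each word in the defining combinations.

Suppose $Y_0\subsetneq Y_1\subsetneq\dots\subsetneq Y_r$ are flats. For $1\le i\le r$, choose $v_i\in Y_i\setminus Y_{i-1}$ and an equaliser $X_i\supseteq Y_{i-1}$ that omits $v_i$. This is a ladder. Strict chains of flats thus have bounded length.

Call a flat \emph{irreducible} if it is not a finite union of strictly smaller flats. By well-founded induction, every flat is a finite union of irreducible ones, so we can write $A^*=Z_1\cup\dots\cup Z_p$ with each $Z_j$ irreducible. Since flats are closed under intersection, an irreducible flat that is covered by finitely many flats lies inside one of them. We use this fact twice.

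First, for $a\in A$ the flats $a^{-1}Z_1,\dots,a^{-1}Z_p$ cover $A^*$. So for each $j$ there is an index $\tau(a,j)$ with $aZ_j\subseteq Z_{\tau(a,j)}$. Choose $\kappa(\varepsilon)$ with $\varepsilon\in Z_{\kappa(\varepsilon)}$, and put $\kappa(aw)=\tau(a,\kappa(w))$. By induction, $w\in Z_{\kappa(w)}$ for all $w$. The map $\kappa$ is computed by a finite automaton reading from right to left, so its fibres are regular.

Second, each $Z_j$ lies inside $Y_{I(j)}$ for some $I(j)\in\mathcal I$. The sets $R_I=\{w\mid I(\kappa(w))=I\}$ are as required.
\qed
\end{proof}

\begin{definition}[Majority]
Let $C$ be a finite non-empty set of WFAs, each with a positive \emph{mass}. A word is \emph{split} for $C$ if no value is assigned to it by members carrying more than half of the mass of $C$. If no word is split, $\maj_C$ denotes the language that sends each word to its majority value.
\end{definition}

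\begin{corollary}\label{cor:majority}
Over a progressive semiring, either some word is split for $C$, or $\maj_C$ is rational.
\end{corollary}
\begin{proof}
If no word is split, Theorem~\ref{thm:selection} applies to the family of subsets $I\subseteq C$ with more than half of the mass. On $R_I$, the language $\maj_C$ agrees with any member of $I$. It is therefore obtained by regular case distinction.
\qed
\end{proof}

Now let $\Semi$ be countable, and fix any injective encoding of the WFAs over $\Semi$ and $A$ by binary strings. A WFA whose code has length $s$ has \emph{size} $s$, and we give it mass
\[
\frac{2^{-s}}{(s+1)(s+2)}.
\]
The total mass is at most $1$, and the WFAs of size greater than $\ell$ have mass at most $1/(\ell+2)$ together.

A WFA is \emph{consistent} if all answers received so far would have been legal had it been the target. Let $\cand(q)$ be the set of consistent WFAs of size at most $\ell$, where $\ell\ge4^q$ is least such that this set is non-empty. The learner is displayed in Algorithm~\ref{alg:main}; line~\ref{line:hyp} is justified by Corollary~\ref{cor:majority}.

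\begin{algorithm}[H]
\caption{Learning by majority vote over $\Semi$}\label{alg:main}
\begin{algorithmic}[1]
\For{$q=0,1,2,\dots$}
  \State $C\gets\cand(q)$
  \If{some word $w$ is split for $C$}
    \State ask $\mathsf{MQ}(w)$
  \Else
    \State $\aut\gets$ a WFA over $\Semi$ accepting $\maj_C$\label{line:hyp}
    \If{$\mathsf{EQ}(\aut)=\textbf{yes}$} \textbf{return} $\aut$ \EndIf
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Query Complexity of the General Algorithm}

We isolate the counting argument, since it is needed again in Section~\ref{sec:fields}.

\begin{lemma}\label{lem:count}
Suppose a learner starts with $q=0$, and increments $q$ only after computing $C=\cand(q)$ and receiving answers that make at least half of the mass of $C$ inconsistent. If the target has size $s$, then always $q\le s+2\log_2(s+2)+2$.
\end{lemma}
\begin{proof}
Let $W_q$ be the mass of all consistent WFAs when the counter reaches $q$. The consistent WFAs outside $\cand(q)$ have mass at most $4^{-q}$, so $W_{q+1}\le(W_q+4^{-q})/2$. Hence $2^{q+1}W_{q+1}\le2^qW_q+2^{-q}$, and $W_0\le1$ gives $2^qW_q\le3$. The target is always consistent, so $W_q\ge2^{-s}(s+2)^{-2}$.
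\qed
\end{proof}

\begin{theorem}[Learning from a progress measure]\label{thm:main}
Let $\Semi$ be a countable progressive semiring. Against any teacher, Algorithm~\ref{alg:main} learns a WFA of size $s$ with at most $s+2\log_2(s+2)+3$ queries in total. It is computable if $\Semi$ and the encoding are computable and equivalence of WFAs over $\Semi$ is decidable.
\end{theorem}
\begin{proof}
Each round asks one query. Whatever the value of a split word, at most half of the mass of $C$ remains consistent with it. A counterexample $w$ to $\maj_C$ makes the whole majority at $w$ inconsistent. So Lemma~\ref{lem:count} bounds the number of rounds before the last.

To carry out a round effectively, run two searches in parallel. One looks for a split word. The other looks for a partition of $A^*$ into regular sets $R_I$, indexed by the subsets $I\subseteq C$ with more than half of the mass, such that the members of $I$ agree on $R_I$. A proposed partition is checked by finitely many equivalence tests between WFAs restricted to regular sets. By Theorem~\ref{thm:selection}, one of the searches succeeds.
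\qed
\end{proof}

The learner is thus computable over $\N$ and $\Q_{\ge0}$, where equivalence can be decided in $\Q$. Its final hypothesis may be large, but a search that uses no queries then finds an equivalent WFA of size at most $s$.

\begin{remark}[Optimality]
Let $|A|\ge2$. Every $\{0,1\}$-valued language supported on $A^{2r+1}$ is accepted by a WFA with weights in $\{0,1\}$ and $n\le4|A|^r$ states: join a tree of prefixes to a tree of suffixes. A teacher can answer each query by fixing the value of at most one new word, so $|A|^{2r+1}\ge|A|n^2/16$ queries are needed. When WFAs are encoded by listing their matrices, these targets have size $O(|A|n^2)$. The bound of Theorem~\ref{thm:main} is then optimal up to a constant factor.
\end{remark}

\begin{remark}[Probabilistic automata]\label{rem:prob}
Hypotheses are built from candidates by regular case distinction only. The theorem therefore holds for any class of WFAs closed under this operation, with all hypotheses in the class. One example is the class of probabilistic automata with rational entries, where $\iota$ is a distribution, each $\mu(a)$ is stochastic and $\eta$ has entries in $[0,1]$. Here we run the candidates independently in parallel with a DFA, whose final state selects the output to use. This class is mentioned in~\cite{hkrs} as another on which weighted \LStar\ diverges.
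\end{remark}

\section{Issues with the Tropical Semiring}\label{sec:tropical}

Since Theorem~\ref{thm:main} places no limit on hypotheses, one might suspect that it holds over every semiring. We now show that it fails for $\Trop=(\Z\cup\{-\infty\},\max,+)$. Over $\Trop$, the weight of a run is the sum of its initial, transition and output weights, and the value of a word is the greatest weight of a run on it. We only consider runs and cycles of finite weight.

\begin{theorem}\label{thm:tropical}
For every $k\ge1$ there are $2^k$ WFAs over $\Trop$, with $O(k)$ states, $3k+3$ letters and finite weights in $\{-3,\dots,3\}$, such that every learner can be forced to ask $2^k$ queries on one of them. This holds even if hypotheses may have real weights.
\end{theorem}

\paragraph{The words.}
The letters are $a_0,\dots,a_k$, $b_0,\dots,b_k$, a terminator $\$$, and separators $\#_1,\dots,\#_k$. A \emph{cell} is a word over the $a_i$ and $b_i$ followed by $\$$. A \emph{segment} is a non-empty sequence of cells. A word is \emph{well-formed} if it equals $w_\varepsilon$, where $w_c$ is a segment for each $c\in\{0,1\}^k$ and
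\[
w_v=w_{v0}\,\#_{|v|+1}\,w_{v1}\qquad\text{for binary strings $v$ with $|v|<k$}.
\]
Let $I_v$ be the set of cells of $w_v$ and let $m_c=|I_c|$. The family $(m_c)_c$ is the \emph{shape} of the word. Each cell $j$ holds one \emph{variable} $x_{j,i}$ of each level $i\in\{0,\dots,k\}$, whose value is the number of $a_i$ minus the number of $b_i$ in the cell. We write $x$ for the vector of all variables.

\paragraph{The halving chains.}
For $1\le|v|\le k$, let $\bar v$ be $v$ with its last bit flipped. The \emph{chain of $v$} is the sequence of the variables of level $|v|$ in the cells of $I_{\bar v}$, from left to right. Let $y_v$ be its last variable, and let $y_\varepsilon=\sum_jx_{j,0}$.

Every variable of positive level lies in exactly one chain. Its \emph{predecessor} is the previous variable of that chain; for the first variable in the chain of $v$ it is $y_u$, where $u$ is $v$ without its last bit. Its \emph{error} is its predecessor minus twice the variable itself, and its \emph{depth} is the number of predecessor steps that lead back to $y_\varepsilon$. The sets $I_{\bar u}$, for $u$ a non-empty prefix of $v$, partition the cells outside $I_v$. Hence:
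\begin{equation}\label{eq:path}
\text{the path from $y_\varepsilon$ to $y_v$ takes one step in each cell outside $I_v$.}
\end{equation}

\paragraph{The languages.}
Let $D(x)$ be the largest absolute value of an error, and put
\[
G(x)=\sum_{c\in\{0,1\}^k}\max\Bigl(0,\max_{j\in I_c}x_{j,0}\Bigr),\qquad F(x)=G(x)+D(x).
\]
For a fixed shape these formulas make sense for real vectors $x$, and $F(tx)=tF(x)$ for $t\ge0$. On well-formed words we define
\[
\lang_c(w)=\max\bigl(F(x),\,y_c+1\bigr),\qquad
H(w)=\begin{cases}1&\text{if }x=0,\\F(x)&\text{otherwise,}\end{cases}
\]
for $c\in\{0,1\}^k$. On all other words we let $\lang_c(w)=H(w)=3|w|+1$. The $\lang_c$ will be the targets and $H$ their vote.

\begin{lemma}\label{lem:small}
Each $\lang_c$ is accepted by a WFA with $O(k)$ states and finite weights in $\{-3,\dots,3\}$.
\end{lemma}
\begin{proof}
We first describe automata that are correct on well-formed words. A run adds $\lambda x_{j,i}$ to its weight by giving $a_i$ weight $\lambda$ and $b_i$ weight $-\lambda$ in cell $j$. So $G$ is accepted with $O(1)$ states, by choosing at most one cell in each segment.

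For $D$, guess a level $i\ge1$, a sign and a cell $j$, and add the signed error of $x_{j,i}$. If $j$ is not the first cell of an $I_u$ with $|u|=i$, the predecessor lies in the previous cell. Otherwise, for $i=1$ it is the sum of all variables of level $0$. For $i\ge2$ it lies in the unique cell that is followed by a separator $\#_h$ with $h<i$ or by the end of the word, and is separated from $j$ by exactly one $\#_{i-1}$ and no $\#_h$ with $h<i-1$. Guessing these cells and checking the guess only requires comparing indices of separators with $i-1$ and $i$. This takes $O(1)$ states for each $i$. A product construction now gives $F$ with $O(k)$ states.

To reach the segment $\bar c$, go through the positions $i$ where $\bar c$ has a $1$, in increasing order, and each time skip past the next $\#_i$. Guessing the last cell of that segment gives $y_c+1$ with $O(k)$ states, using output weight $1$.

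On any word $w$, all runs described so far have weight at most $3|w|+1$. A word is well-formed if and only if cutting it at all separators leaves pieces that end in $\$$ and, for each $i$, cutting it at the $\#_h$ with $h<i$ leaves pieces with exactly one $\#_i$. So the other words form a union of $k+1$ sets with DFAs of constant size. Give these DFAs transition weights $3$ and output weight $1$, and take the disjoint union with the automata for $F$ and $y_c+1$.
\qed
\end{proof}

\begin{lemma}\label{lem:unanimous}
For every word $w$ there is at most one $c$ with $\lang_c(w)\ne H(w)$.
\end{lemma}
\begin{proof}
We may assume that $w$ is well-formed and $x\ne0$. Let $c$ be a segment containing at most half of the cells; at most one segment fails this. As all values are integers, it suffices to show $y_c<F(x)$.

Let $r\ge1$ be the number of cells outside $I_c$. Then $m_d\le r$ for every segment $d$, including $c$, so $y_\varepsilon\le rG(x)$. By~\eqref{eq:path}, if $e_1,\dots,e_r$ are the errors along the path to $y_c$, then
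\[
y_c=2^{-r}y_\varepsilon-\sum_{i=1}^r2^{-(r-i+1)}e_i\le\tfrac12G(x)+(1-2^{-r})D(x).
\]
This proves the claim if $F(x)>0$. If $F(x)=0$, then all errors vanish and all $x_{j,0}\le0$. Some $x_{j,0}$ is negative, since otherwise $x=0$. Hence $y_c=2^{-r}y_\varepsilon<0$.
\qed
\end{proof}

It remains to prove that $H$ is not rational. Suppose that a max-plus WFA $\baut$ with $N$ states and real weights accepts $H$. Let $\Gamma$ be the finite set of mean weights of its simple cycles.

Consider a well-formed word whose cells all equal $a_0^Rb_0^R\cdots a_k^Rb_k^R\$$ for some $R\ge1$, so that $x=0$. Call the factors $a_i^R$ and $b_i^R$ \emph{blocks}. Given a run, a cycle is \emph{available} in a block if it is simple, reads only the letter of that block, and passes through a state that the run visits in the block. A \emph{balanced run} is a run on such a word together with a choice of an available cycle in each block, such that the two cycles belonging to each variable $x_{j,i}$ have opposite means: $\gamma_{j,i}$ for $a_i$ and $-\gamma_{j,i}$ for $b_i$. Its \emph{form} is $\varphi(x)=\sum_{j,i}\gamma_{j,i}x_{j,i}$.

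\begin{lemma}\label{lem:forms}
The form of every balanced run satisfies $\varphi(x)\le F(x)$ for all vectors $x$ over $\Q$. For every shape, there is a balanced run for which the inequality is strict whenever $x\ne0$.
\end{lemma}
\begin{proof}
Take a balanced run of weight $\omega$, and let $x\ne0$ have entries in $N!\,\Z$. For each variable, insert copies of its $a_i$-cycle if $x_{j,i}>0$, or of its $b_i$-cycle if $x_{j,i}<0$, of total length $|x_{j,i}|$. We obtain a run of weight $\omega+\varphi(x)$ on a word of the same shape with vector $x$. Thus
\[
\omega+\varphi(x)\le F(x).
\]
Applying this to large multiples of a given vector proves the first claim. It also proves the second, once we find a balanced run with $\omega=1$.

Fix the shape, let $R\ge N$, and take an optimal run on the word above. Its weight is $1$. In each block choose an available cycle of greatest mean, and let $\sigma_{j,i}$ be the sum of the two means belonging to $x_{j,i}$. Inserting $N!$ letters along each of these two cycles preserves $x=0$ and adds $N!\,\sigma_{j,i}$ to the weight. So $\sigma_{j,i}\le0$.

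Within a block, the run decomposes into available cycles and a path of fewer than $N$ transitions. Therefore $1\le R\sum_{j,i}\sigma_{j,i}+K$, where $K$ depends on $\baut$ and the shape but not on $R$. The $\sigma_{j,i}$ lie in the finite set $\Gamma+\Gamma$, so for large $R$ they are all zero.
\qed
\end{proof}

\begin{proposition}\label{prop:irrational}
No max-plus WFA with real weights accepts $H$.
\end{proposition}
\begin{proof}
We continue with $\baut$. Let $M=2^k$, and let $\Delta$ be the finite set of all sums of $2^M$ elements of $\Gamma\cup-\Gamma$. Choose an integer $T\ge N$ such that $\Delta$ has no element in $(0,1/T]$. Take the balanced run given by the second part of Lemma~\ref{lem:forms} for the shape with $T$ cells in every segment.

In each segment $c$, the run is in the same state at two cell boundaries. These enclose a loop of $p_c\ge1$ cells. For a family $t=(t_c)_c$ of natural numbers, insert $t_c$ further copies of this loop, with its chosen cycles, in each segment $c$. The result is a balanced run of shape $m_c=T+t_cp_c$. Call its form $\varphi_t$.

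\emph{Step 1: test vectors.} For this shape, let $\xi$ be the vector that is $0$ on level $0$ and gives each variable of depth $h$ the value $2^{-h}$. For a cell $j$, let $\xi^j$ be $\xi$ with $x_{j,0}$ changed to $1$. Put
\[
\beta(t)=\varphi_t(\xi),\qquad\lambda_j=\varphi_t(\xi^j)=\gamma_{j,0}+\beta(t).
\]
All errors vanish on linear combinations of the $\xi^j$. Hence $F(-\xi^j)=0$ and $F(\sum_{j\in I_c}\xi^j)=1$, and Lemma~\ref{lem:forms} gives
\begin{equation}\label{eq:lambda}
\lambda_j\ge0\quad\text{for every cell $j$},\qquad\sum_{j\in I_c}\lambda_j\le1\quad\text{for every segment $c$}.
\end{equation}
For $t=0$ we even have $\lambda_j>0$, so that some $\lambda_j$ lies in $(0,1/T]$. We will show that it also lies in $\Delta$.

\emph{Step 2: $\beta$ is a polynomial.} Put $z_c=2^{-t_cp_c}$. We claim that $\beta(t)=P(z)$ for a real polynomial $P$ in which no monomial contains all $M$ indeterminates.

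Consider the variables of the chain of $v$ that lie in a segment $d$. The depth of such a variable is its position within $d$, plus the numbers of cells of the segments that the path to $y_v$ crosses before $d$. Each such earlier segment $e$ contributes a factor $2^{-T}z_e$ to its value in $\xi$. Apart from these factors, the cells of $d$ before the loop contribute a constant to $\beta(t)$, and those after it a constant times $z_d$. The copies of the loop contribute a constant times
\[
\sum_{i=0}^{t_d}2^{-ip_d}=\frac{1-2^{-p_d}z_d}{1-2^{-p_d}}.
\]
By~\eqref{eq:path}, all segments involved lie outside $I_v$. So the chain of $v$ contributes a polynomial free of $z_c$ for every $c$ that extends $v$. This proves the claim.

\emph{Step 3: limits.} For a set $J$ of segments, let $z^J$ be $0$ on $J$ and $1$ elsewhere. Suppose $J\ne\emptyset$, and let $t_c\to\infty$ for $c\in J$ while $t_c=0$ for $c\notin J$. Then $\beta(t)\to P(z^J)$. By~\eqref{eq:lambda}, a segment $c\in J$ always has a cell with $0\le\gamma_{j,0}+\beta(t)\le1/m_c$. Since $m_c\to\infty$ and $\Gamma$ is finite, $P(z^J)\in-\Gamma$.

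Every monomial of $P$ omits an indeterminate, so $\sum_J(-1)^{|J|}P(z^J)=0$. Therefore $\beta(0)=P(z^\emptyset)$ is a sum of $2^M-1$ elements of $\Gamma\cup-\Gamma$. For $t=0$, every $\lambda_j=\gamma_{j,0}+\beta(0)$ thus lies in $\Delta$, contradicting the choice of $T$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:tropical}]
The targets are the WFAs of Lemma~\ref{lem:small}. The teacher answers $\mathsf{MQ}(w)$ with $H(w)$. It answers $\mathsf{EQ}(\aut)$ with a word on which $\lang_\aut$ and $H$ differ, which exists by Proposition~\ref{prop:irrational}. Each query concerns one word, on which at most one $\lang_c$ differs from $H$ by Lemma~\ref{lem:unanimous}. After $2^k-1$ queries, some $\lang_c$ therefore agrees with $H$ on all these words. For this target every answer was legal, and none was \textbf{yes}.
\qed
\end{proof}

\begin{remark}
The theorem also holds over $(\N\cup\{-\infty\},\max,+)$, using the languages $\lang_c(w)+3|w|$, and over $(\N\cup\{\infty\},\min,+)$, using $3|w|+1-\lang_c(w)$. Both transformations can be undone on hypotheses. Writing the letters as binary words of equal length multiplies the number of states by $O(k)$, and a WFA for the encoded vote would give one for $H$. So on two letters, tropical WFAs with $n$ states and bounded weights need $2^{\Omega(\sqrt n)}$ queries. Over $\N$, Theorem~\ref{thm:main} gives $O(n^2)$.
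\end{remark}

\section{Learning WFAs over Subsemirings of Fields}\label{sec:fields}

Equivalence queries are usually the more expensive kind, and Algorithm~\ref{alg:main} is only guaranteed to ask at most about $s$ of them. Over a field, about one per state is enough~\cite{beimel00}. We now obtain the same for any countable subsemiring $\Semi$ of a field $\K$. The learner keeps an observation table over $\K$, but submits its hypothesis only when it coincides with the vote. By Corollary~\ref{cor:majority}, the hypothesis can then be rewritten with weights in $\Semi$.

The \emph{rank} of a language $\lang$ is the rank over $\K$ of its Hankel matrix $(\lang(uv))_{u,v}$. A language accepted by a WFA with $n$ states has rank at most $n$.

\begin{definition}[Invertible table]
A table $(S,E)$ is \emph{invertible} if $(\lang(ue))_{u\in S,e\in E}$ is an invertible square matrix over $\K$; the empty table is included. Let $S^+=\{\varepsilon\}\cup S\cup SA$. For $t\in S^+$, let $\alpha_t\in\K^S$ be the unique vector with $\lang(te)=\sum_{u\in S}\alpha_t(u)\lang(ue)$ for all $e\in E$.
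\end{definition}

Such a table determines a WFA over $\K$ with states $S$, initial vector $\alpha_\varepsilon$, transitions $\alpha_{ua}$ from state $u$ on letter $a$, and outputs $\lang(u)$. We write $h_{S,E}$ for its language. To \emph{fill} the table is to ask for the values $\lang(te)$ not yet known, for $t\in S^+$ and $e\in E\cup\{\varepsilon\}$. A \emph{defect} of a language $f$ is a pair $(t,v)\in S^+\times A^*$ with
\[
f(tv)\ne\sum_{u\in S}\alpha_t(u)f(uv).
\]
The following facts are standard for fields~\cite{beimel00}.

\begin{lemma}\label{lem:defect}
Let $(S,E)$ be invertible.
\begin{enumerate}
\item If $f$ agrees with $\lang$ on $S$ and $f\ne h_{S,E}$, then $f$ has a defect.
\item If $(t,v)$ is a defect of $\lang$, then $(S\cup\{t\},E\cup\{v\})$ is a strictly larger invertible table.
\end{enumerate}
\end{lemma}
\begin{proof}
If $f$ has no defect, induction on $v$ shows that state $u$ assigns $f(uv)$ to $v$. The equation for $t=\varepsilon$ then gives $f=h_{S,E}$. For the second claim, subtract from row $t$ of the enlarged matrix the combination $\alpha_t$ of the other rows. What remains is zero on $E$ and non-zero at $v$, so the determinant is non-zero.
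\qed
\end{proof}

We can now state the result of this section.

\begin{theorem}[Few equivalence queries]\label{thm:fields}
Let $\Semi$ be a countable subsemiring of a field. There is a learner that, against any teacher, learns a WFA over $\Semi$ with $n\ge1$ states and size $s$ using at most $n+1$ equivalence queries and $O(ns+|A|n^2)$ membership queries. Every hypothesis is a WFA over $\Semi$ whose language has rank at most $n$. For $\Semi=\N$ or $\Q_{\ge0}$ with a computable encoding, the learner is computable.
\end{theorem}
\begin{proof}
Start with $q=0$ and the filled empty table. In each round, compute $C=\cand(q)$ and distinguish three cases.
\begin{enumerate}
\item Some word is split for $C$. Ask for its value and increment $q$.
\item No word is split and $\maj_C=h_{S,E}$. Submit a WFA over $\Semi$ for $\maj_C$, which exists by Corollary~\ref{cor:majority}. Stop on \textbf{yes}, and otherwise increment $q$.
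\item No word is split and $\maj_C\ne h_{S,E}$. All members of $C$ agree with $\lang$ on $S$, so $\maj_C$ has a defect $(t,v)$ by Lemma~\ref{lem:defect}. Ask for $\lang(tv)$ and for $\lang(uv)$, $u\in S$. If some answer differs from $\maj_C$, increment $q$. Otherwise $(t,v)$ is a defect of $\lang$; add it to the table and fill the table.
\end{enumerate}

The table stays invertible, so $|S|\le n$ and at most $n$ rounds enlarge it. Every other round except the last increments $q$, after making at least half of the mass of $C$ inconsistent. By Lemma~\ref{lem:count} there are $O(s+n)$ rounds. Each asks at most $n+1$ membership queries apart from filling, and filling takes $O(|A|n^2)$ queries over the whole run.

Once the teacher has returned a counterexample $w$ to $h_{S,E}$, every consistent WFA differs from $h_{S,E}$ at $w$, and so does every later vote. The second case therefore occurs at most once for each of the at most $n+1$ tables. The language submitted has rank at most $|S|\le n$.

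Over $\N$ and $\Q_{\ge0}$, a split word or a WFA for $\maj_C$ is found as in Theorem~\ref{thm:main}. Equality with $h_{S,E}$ is decidable over $\Q$, and a defect is found by search.
\qed
\end{proof}

As in Remark~\ref{rem:prob}, the same bounds hold for probabilistic automata with probabilistic hypotheses.

\section{Discussion}\label{sec:discussion}

We have shown that progress measures suffice for learning with about one query per bit of the target, and that no such bound holds over the tropical semiring. The divergence over $\N$ found in~\cite{hkrs} is thus not a shortage of information. Daviaud and Johnson~\cite{dj} trace it to the form of the hypotheses: those read off a table can only accept languages that have a so-called literal automaton. Our hypotheses are assembled from candidates and escape this restriction.

The closest positive results are those of Buna-Marginean et al.~\cite{bcsw} for $\Z$ and Aristote et al.~\cite{agps} for number rings. Like Theorem~\ref{thm:fields}, they run a learner over the field of fractions. They rely on the fact that a hypothesis either can be rewritten over the ring or takes a value outside it. This fails for $\N$: the language $(|w|_a-|w|_b)^2$ is rational over $\Q$ and has natural values, but its support is not regular. Their algorithms run in polynomial time, which we do not claim for ours. Ferreira, Batz and Silva~\cite{fbs} submit minimal consistent WFAs and prove termination under a condition that holds for finite semirings. They also experiment with the tropical semiring, where Theorem~\ref{thm:tropical} applies to their learner as to any other.

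Halving is classical~\cite{littlestone,angluin88}, and the adversary in the proof of Theorem~\ref{thm:tropical} follows Angluin~\cite{angluin88}. Using membership queries when the vote is not an admissible hypothesis goes back to Heged\H{u}s~\cite{hegedus} and Hellerstein et al.~\cite{hprw}. What we add is that over a progressive semiring one membership query is always enough for this, and that over $\Trop$ even a vote with a single dissenter per word can be inadmissible. Letting a tropical automaton guess an arithmetic error in its input is familiar from proofs that equivalence is undecidable~\cite{krob,abk}.

Our results count queries and nothing else. The hypotheses and membership queries of our learners may be enormous. The lower bound, in turn, uses the teacher's freedom to return long counterexamples, as it must: against a teacher who always returns a shortest one, a finite class can be halved over any semiring by truncating the vote to words long enough to tell its members apart.

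Several questions remain. We do not know whether Corollary~\ref{cor:majority} can hold over a finitely generated semiring that is not progressive. It would also be useful to know how large the automaton in Theorem~\ref{thm:selection} has to be, since it governs the size of the hypotheses. Finally, the proof of that theorem uses little about weights beyond a chain condition on equalisers, and it may extend to automata with other kinds of side-effects.

\end{document}
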